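\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Convergence Proof for Scaled Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled coordinate descent minimizes a positive definite quadratic over the span of the current iterate and one coordinate vector. Starting from the closed-form solution of this two-variable problem, Rusu recently computed the expected decrease under an adaptive sampling rule and deduced linear convergence. We prove the same result without solving the two-variable problem. Computing the area of one parallelogram in two ways exchanges the roles of the sampled coordinate and the minimizer, and Pythagoras' theorem then gives the expectation. Linearly dependent search directions need no separate treatment. The argument also shows that the best one-step contraction factor for a given matrix $\A$ is $1-\lambda_1/(\tr(\A)-\lambda_2)$, where $\lambda_1\le\lambda_2$ are its two smallest eigenvalues.
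\end{abstract}

\section{Introduction}

Coordinate Descent (CD) replaces a large optimization problem by a sequence of small ones, each involving one variable or a few; see~\cite{Wright} for a survey. Its basic model problem is
\begin{equation}
    \underset{\bx\in\mathbb{R}^n}{\operatorname{minimize}}\ f(\bx)=\frac12\bx^T\A\bx-\bb^T\bx,
\end{equation}
where $\A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. The solution is $\bx^\star=\A^{-1}\bb$, and an ordinary CD step is an exact line search along a standard basis vector $\be_i$.

Leventhal and Lewis~\cite{LL} showed that sampling $i$ in proportion to $A_{ii}$ multiplies the expected objective gap by at most $1-\lambda_1/\tr(\A)$. Their analysis parallels that of randomized Kaczmarz~\cite{SV}, for which Steinerberger~\cite{Steinerberger} expressed the one-step contraction through a Rayleigh quotient of the error. Lok and Rebrova~\cite{LR} add a fixed coordinate subspace to every search and sample from the diagonal of the corresponding Schur complement.

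The works closest to ours add the current iterate to the search. Zverovich, Hutchings and Gauthier~\cite{ZHG} study such steps under greedy selection. They solve the $2\times2$ optimality system and derive the decrease along a given direction (their Lemmas 3.2 and 3.3). Rusu~\cite{Rusu} obtains the corresponding formulas for the method he calls Scaled Coordinate Descent (SCD). He introduces a state-dependent sampling rule and uses the formulas to prove an identity for the expected decrease, together with the contraction factor $1-\lambda_1/(\tr(\A)-\lambda_1)$. We know of no other proof of this result.

Our tool comes from volume sampling. Deshpande, Rademacher, Vempala and Wang~\cite{DRVW} use the base-times-height formula to recognize a sampling weight multiplied by a squared error as a larger squared volume, which is symmetric in its edges. The same formula appears in the analysis of subsampled regression~\cite{DW}, and volume sampling was applied to block CD in~\cite{RK}.

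In this paper, we apply that symmetry to the sampled vector $\be_i$ and the unknown solution $\bx^\star$. It turns the distances from $\bx^\star$ to $n$ different search planes into the distances from the $n$ coordinate vectors to a single plane, for which an orthogonal basis is already available. This proves Rusu's result in full, with no formula for the update or for its decrease. Changing the basis of that plane then improves the contraction factor to its best possible value.

\section{Scaled coordinate descent in terms of distances}

This section fixes the notation and recalls the method. We assume $n\ge2$ throughout.

\subsection{Preliminaries on the $\A$-inner product}

Lengths, areas, projections and orthogonality refer to the inner product $\bu^T\A\bv$, and $\|\cdot\|_2$ is the Euclidean norm. We write $D(\bv\mid\bx)$ and $D(\bv\mid\bx,\bu)$ for the \emph{squared} distances from $\bv$ to $\operatorname{span}\{\bx\}$ and to $\operatorname{span}\{\bx,\bu\}$. The objective gap is:
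\begin{equation}
    \delta(\bx)=f(\bx)-f(\bx^\star)=\frac12\|\bx^\star-\bx\|_{\A}^2,
    \label{eq:gap}
\end{equation}
so the minimum of $2\delta$ on a subspace is the squared distance from $\bx^\star$ to that subspace.

The squared lengths of $\be_1,\dots,\be_n$ add up to $\tr(\A)$. The squared lengths of their projections onto a vector $\bv\ne\mathbf{0}$ add up to:
\begin{equation}
    R(\bv)=\sum_{i=1}^n\frac{(\be_i^T\A\bv)^2}{\bv^T\A\bv}
    =\frac{\bv^T\A^2\bv}{\bv^T\A\bv}\in[\lambda_1,\lambda_n].
    \label{eq:R}
\end{equation}
The bounds hold because $R(\bv)$ is the mean of the $\lambda_j$ with weights $\lambda_jc_j^2$, where $c_j$ are the coordinates of $\bv$ in a Euclidean orthonormal eigenbasis $\bv_1,\dots,\bv_n$ of $\A$.

\subsection{The scaled update and the sampling rule}

Let $\bx\ne\mathbf{0}$ be the current iterate, with error $\bz=\bx^\star-\bx$ and residual $\br=\A\bx-\bb=-\A\bz$. The iterate is \emph{optimally scaled} if $\bx^T\br=0$. This says that $\bz$ is orthogonal to $\bx$, or equivalently that $\bx$ minimizes $f$ on $\operatorname{span}\{\bx\}$.

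The exact SCD update for coordinate $i$ is:
\begin{equation}
    \bx_i^+=\underset{\bv\in\operatorname{span}\{\bx,\be_i\}}{\operatorname{arg\,min}}\ f(\bv).
    \label{eq:update}
\end{equation}
The next iterate is $\bx^+=\bx_I^+$, where the index is drawn by the rule of~\cite{Rusu}:
\begin{equation}
    \mathbb{P}(I=i\mid\bx)
    =\frac{A_{ii}-\dfrac{(\be_i^T\A\bx)^2}{\bx^T\A\bx}}{\tr(\A)-R(\bx)}
    =\frac{D(\be_i\mid\bx)}{\tr(\A)-R(\bx)}.
    \label{eq:prob}
\end{equation}
The second equality is Pythagoras' theorem. By~\eqref{eq:R}, the denominator is the sum of the numerators, and it is positive since $\lambda_n<\tr(\A)$. As in~\cite{Rusu}, the analysis concerns the exact update and leaves aside the finite-precision safeguard.

\section{Theoretical aspects of the randomized method}

We first prove the probabilistic convergence result of~\cite[Section~3.4]{Rusu} and compare the two proofs. We then sharpen the constant.

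\subsection{Expected convergence by an exchange of directions}

\begin{proposition}[Rusu's probabilistic convergence result]
\label{prop:main}
If $\bx\ne\mathbf{0}$ is optimally scaled, then the step \eqref{eq:update}--\eqref{eq:prob} satisfies:
\begin{equation}
    \mathbb{E}[f(\bx^+)\mid\bx]=f(\bx)-\frac12\,\frac{\|\br\|_2^2}{\tr(\A)-R(\bx)},
    \label{eq:identity}
\end{equation}
and:
\begin{equation}
    \mathbb{E}[\delta(\bx^+)\mid\bx]
    \le\left(1-\frac{\lambda_1}{\tr(\A)-R(\bx)}\right)\delta(\bx)
    \le\left(1-\frac{\lambda_1}{\tr(\A)-\lambda_1}\right)\delta(\bx).
    \label{eq:rate}
\end{equation}
\end{proposition}
\noindent\textbf{Proof.}
If $\bx=\bx^\star$, the iterate does not move and the claims are trivial, so let $\bz\ne\mathbf{0}$. Project $\be_i$ and $\bx^\star$ onto the orthogonal complement of $\bx$. The two projections span a parallelogram, possibly flat. Computing its area as base times height, with each side in turn as the base, and squaring gives:
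\begin{equation}
    D(\be_i\mid\bx)\,\underbrace{D(\bx^\star\mid\bx,\be_i)}_{2\delta(\bx_i^+)}
    =\underbrace{D(\bx^\star\mid\bx)}_{2\delta(\bx)}\,D(\be_i\mid\bx,\bx^\star).
    \label{eq:exchange}
\end{equation}
The plane $\operatorname{span}\{\bx,\bx^\star\}$ has the orthogonal basis $\bx,\bz$. By Pythagoras' theorem and~\eqref{eq:R}:
\begin{equation}
    \sum_{i=1}^nD(\be_i\mid\bx,\bx^\star)=\tr(\A)-R(\bx)-R(\bz).
    \label{eq:plane}
\end{equation}
Summing~\eqref{eq:exchange} over $i$ and dividing by $2(\tr(\A)-R(\bx))$ therefore yields:
\begin{equation}
    \mathbb{E}[\delta(\bx^+)\mid\bx]=\left(1-\frac{R(\bz)}{\tr(\A)-R(\bx)}\right)\delta(\bx).
    \label{eq:factor}
\end{equation}
This is~\eqref{eq:identity}, because $R(\bz)\delta(\bx)=\frac12\|\br\|_2^2$. The two inequalities in~\eqref{eq:rate} follow from $R(\bz)\ge\lambda_1$ and $R(\bx)\ge\lambda_1$, respectively. \hfill$\blacksquare$

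\medskip
In~\cite{Rusu}, the first fraction in~\eqref{eq:rate} is written in the equal form $\lambda_1\bx^T\A\bx/\bx^T(\tr(\A)\A-\A^2)\bx$. The next remark identifies the work that has been removed.

\begin{remark}[Comparison with the original proof]
The proof in~\cite{Rusu} needs four steps before it can take an expectation. It solves a $2\times2$ system for the two update parameters, simplifies them using optimal scaling, and substitutes them into $f$ to find the decrease. It then deals separately with $\bx$ proportional to $\be_i$, where the decrease formula reads $0/0$.

Identity~\eqref{eq:exchange} replaces all four steps. It involves no division, and in the degenerate case it reads $0=0$. The only plane in which we compute is the one in~\eqref{eq:plane}, where the hypothesis itself supplies an orthogonal basis. The closing eigenvalue estimates are those of~\cite{Rusu}, seen here as two instances of the single bound~\eqref{eq:R}.
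\end{remark}

\begin{remark}[Iterating the estimate]
\label{rem:iterate}
The new iterate minimizes $f$ on a subspace containing its own span, so it is optimally scaled. It is nonzero because $f(\bx^+)\le f(\bx)=-\frac12\|\bx\|_{\A}^2<0=f(\mathbf{0})$. Hence Proposition~\ref{prop:main} applies at every step from a nonzero optimally scaled $\bx^{(0)}$, and:
\begin{equation}
    \mathbb{E}[\delta(\bx^{(k)})]\le\left(1-\frac{\lambda_1}{\tr(\A)-\lambda_1}\right)^k\delta(\bx^{(0)}).
\end{equation}
\end{remark}

\subsection{The best one-step contraction factor}

We bounded $R(\bx)$ and $R(\bz)$ separately, although two orthogonal vectors cannot both attain $\lambda_1$ when that eigenvalue is simple. Since the left side of~\eqref{eq:plane} depends only on the plane, we can recover this loss by choosing another basis.

\begin{proposition}[Sharp contraction factor]
\label{prop:sharp}
Under the assumptions of Proposition~\ref{prop:main}, we have:
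\begin{equation}
    \mathbb{E}[\delta(\bx^+)\mid\bx]\le\left(1-\frac{\lambda_1}{\tr(\A)-\lambda_2}\right)\delta(\bx).
    \label{eq:sharp}
\end{equation}
For every $\A$, equality holds for some $\bb$ and some nonzero optimally scaled $\bx\ne\bx^\star$.
\end{proposition}
\noindent\textbf{Proof.}
Again let $\bz\ne\mathbf{0}$, and denote the sum~\eqref{eq:plane} by $N\ge0$. The plane $\operatorname{span}\{\bx,\bx^\star\}$ contains a nonzero $\bw$ orthogonal to $\bv_1$. The first weight in the mean $R(\bw)$ vanishes, so $R(\bw)\ge\lambda_2$. Completing $\bw$ to an orthogonal basis $\bw,\bw'$ of the plane gives:
\begin{equation}
    N=\tr(\A)-R(\bw)-R(\bw')\le\tr(\A)-\lambda_2-\lambda_1.
    \label{eq:fan}
\end{equation}
Therefore:
\begin{equation}
    \frac{R(\bz)}{\tr(\A)-R(\bx)}=\frac{R(\bz)}{N+R(\bz)}
    \ge\frac{\lambda_1}{N+\lambda_1}\ge\frac{\lambda_1}{\tr(\A)-\lambda_2},
\end{equation}
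and~\eqref{eq:factor} gives~\eqref{eq:sharp}. For equality, take $\bb=\A(\bv_1+\bv_2)$ and $\bx=\bv_2$. Then $\bz=\bv_1$ is orthogonal to $\bx$, and~\eqref{eq:factor} holds with $R(\bz)=\lambda_1$ and $R(\bx)=\lambda_2$. \hfill$\blacksquare$

\medskip
Inequality~\eqref{eq:fan} is the two-dimensional case of Ky Fan's principle~\cite{Fan}. The factor in~\eqref{eq:sharp} can be iterated as in Remark~\ref{rem:iterate}, although we claim sharpness only for a single step. It is strictly smaller than the last factor in~\eqref{eq:rate} whenever $\lambda_1<\lambda_2$. For $n=2$ it is zero, in agreement with the fact that the sampled search plane is then the whole space.

\section{Conclusions}

The expected decrease and the linear convergence of randomized SCD follow from one area identity and Pythagoras' theorem. The closed-form update is needed to run the method, but its analysis can do without it. The exact contraction~\eqref{eq:factor} depends on one Rayleigh quotient evaluated at the iterate and at the error, and the orthogonality of these two vectors determines the worst case.

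\end{document}
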